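# A Short Proof of the Convergence of Online Sparse Bayesian Learning from Positive Initializations

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the online sparse Bayesian learning recursion of Joseph and Murthy, with a fixed measurement matrix and a positive definite noise covariance. Their main theorem asserts that, from any nonnegative initialization, the hyperparameter estimates converge almost surely to the zero vector or to the set of global minimizers of the limiting cost. We give a short, deterministic proof that, from any positive initialization, the estimates converge to the set of global minimizers. The only requirement on the data is that the sample covariance converges to the model covariance, so finite second moments suffice for independent and identically distributed measurements. The proof consists of one summation by parts and one Lyapunov inequality. We also show that the original assertion is false for some initializations with zero entries, and we determine exactly the initializations for which it is true.**

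***Index Terms*—Sparse Bayesian learning, multiple measurement vectors, online expectation-maximization, Lyapunov function.**

## I. Introduction

Sparse Bayesian learning (SBL) recovers jointly sparse vectors by fitting a common diagonal covariance to their noisy linear measurements [1], [2]. When the measurements arrive as a stream, it is natural to refine this covariance once per measurement. Joseph and Murthy [3] introduced such a recursion, called online M-SBL. Their main result, [3, Theorem 1], describes its almost sure (a.s.) limit for temporally uncorrelated sparse vectors. Our goal is to prove this result by elementary means.

The argument in [3], which is the only one we know, has five parts. It bounds the noise by martingale convergence, and bounds the iterates through a scaled differential equation and a stability theorem from [4]. It then classifies the zeros of the mean field, studies the domain of the cost function, and invokes a convergence theorem of Delyon [5]. General results on online expectation-maximization (EM) give convergence to stationary points [6]. This is not enough here, because the EM update for SBL has spurious fixed points on the boundary of the nonnegative orthant, as pointed out in [7]. The classification in [3, Lemma 2] misses these points. Consequently, the theorem is false for some nonnegative initializations, and its proof is incomplete for the positive ones.

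Our proof draws on several known ideas. The use of the Kullback-Leibler cost as a Lyapunov function is from [3]. The trace identity in Lemma 2 is the computation that Busbib and Wiesel use to rule out spurious stationary points for Toeplitz covariances [8]. It expresses a form of the variational coherence studied by Zhou *et al.* [9]. The term that we add to the cost is one part of the Bregman divergence of the logarithmic barrier, a standard tool for Hessian Riemannian gradient flows [10]. The deterministic treatment of noise through its weighted average follows Kulkarni and Horn [11] and Wang, Chong, and Kulkarni [12]. We do not invoke any theorem from these works.

Our contributions, all for a fixed measurement matrix and a positive definite noise covariance, are as follows:

- *Short proof:* In Theorem 1, we prove convergence to the set of global minimizers from every positive initialization. The proof needs no martingales, no differential equations, no prior bound on the iterates, and no classification of equilibria. Its only probabilistic input is the strong law of large numbers.
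- *Sharper conclusion:* For positive initializations, the alternative limit $\mathbf 0$ allowed in [3] cannot occur unless it is itself a global minimizer.
- *Exact range of validity:* In Theorem 2, we characterize the nonnegative initializations for which the conclusion of [3, Theorem 1] holds. Thus, that theorem is proved in every case in which it is true, and disproved in the others.

*Notation:* We write $\boldsymbol\gamma[i]$ for the $i$th entry of $\boldsymbol\gamma$, and $\boldsymbol\Gamma=\mathrm{Diag}\{\boldsymbol\gamma\}$, with matching subscripts. Applied to a matrix, $\mathrm{Diag}$ extracts its diagonal. Vector inequalities hold entrywise, and a vector is *positive* if all its entries are positive. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $|\cdot|$ and $\odot$ stand for the Euclidean norm, the Frobenius norm, the determinant (or absolute value) and the Khatri-Rao product. A sequence converges to a set if its distance from that set tends to zero.

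## II. Problem Setup and Background

The measurements are $\boldsymbol y_k=\boldsymbol A\boldsymbol x_k+\boldsymbol w_k$, where $\boldsymbol A\in\mathbb R^{m\times N}$ has columns $\boldsymbol a_i$. In the setting analyzed in [3], the pairs $(\boldsymbol x_k,\boldsymbol w_k)$ are independent and identically distributed (i.i.d.). The noise is independent of the signal, and has zero mean and positive definite covariance $\boldsymbol R$. The matrix $\boldsymbol\Gamma_{\rm opt}=\mathbb E\{\boldsymbol x_k\boldsymbol x_k^{\mathsf T}\}$ is diagonal. We define
$$\boldsymbol\Sigma=\boldsymbol\Sigma(\boldsymbol\gamma)=\boldsymbol A\boldsymbol\Gamma\boldsymbol A^{\mathsf T}+\boldsymbol R,\qquad \boldsymbol\Sigma_{\rm opt}=\boldsymbol\Sigma(\boldsymbol\gamma_{\rm opt}),$$
so that $\mathbb E\{\boldsymbol y_k\boldsymbol y_k^{\mathsf T}\}=\boldsymbol\Sigma_{\rm opt}$.

### A. The Online M-SBL Algorithm

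The recursion [3, Eq. (39)] is
$$\boldsymbol\gamma_k=\boldsymbol\gamma_{k-1}+\frac1k\,\mathrm{Diag}\{\boldsymbol P+\hat{\boldsymbol x}\hat{\boldsymbol x}^{\mathsf T}-\boldsymbol\Gamma_{k-1}\},\tag{1}$$
where $\boldsymbol P=\boldsymbol\Gamma-\boldsymbol\Gamma\boldsymbol A^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol A\boldsymbol\Gamma$ and $\hat{\boldsymbol x}=\boldsymbol P\boldsymbol A^{\mathsf T}\boldsymbol R^{-1}\boldsymbol y_k=\boldsymbol\Gamma\boldsymbol A^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol y_k$ are evaluated at $\boldsymbol\gamma_{k-1}$. It is the case $b_k=1/k$, $\boldsymbol Y_k=\boldsymbol y_k\boldsymbol y_k^{\mathsf T}$ of
$$\boldsymbol\gamma_k[i]=\boldsymbol\gamma_{k-1}[i]-b_k\,\boldsymbol\gamma_{k-1}[i]^2\,h_i(\boldsymbol\gamma_{k-1},\boldsymbol Y_k),\tag{2}$$
where
$$h_i(\boldsymbol\gamma,\boldsymbol Y)=\boldsymbol a_i^{\mathsf T}\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma-\boldsymbol Y)\boldsymbol\Sigma^{-1}\boldsymbol a_i.$$

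We allow any $b_k\in[0,1]$ and any positive semidefinite $\boldsymbol Y_k$ in (2). A zero entry of $\boldsymbol\gamma_0$ stays zero, and the other entries evolve as if the corresponding column of $\boldsymbol A$ were deleted. Positive entries stay positive. Indeed, for positive $\boldsymbol\gamma_{k-1}$, the matrix $\boldsymbol P=(\boldsymbol\Gamma_{k-1}^{-1}+\boldsymbol A^{\mathsf T}\boldsymbol R^{-1}\boldsymbol A)^{-1}$ is positive definite, and $\boldsymbol\gamma_k\ge(1-b_k)\boldsymbol\gamma_{k-1}+b_k\mathrm{Diag}\{\boldsymbol P\}$.

Up to an additive constant, the limiting M-SBL cost is
$$V(\boldsymbol\gamma)=\mathrm{Tr}\{\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_{\rm opt}\}-\log|\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_{\rm opt}|-m.\tag{3}$$
This is twice a Kullback-Leibler divergence. It is nonnegative on $\mathbb R_+^N$, and vanishes exactly on
$$\mathbb G=\{\boldsymbol\gamma\in\mathbb R_+^N:\boldsymbol A(\boldsymbol\Gamma-\boldsymbol\Gamma_{\rm opt})\boldsymbol A^{\mathsf T}=\mathbf 0\}.$$
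Its gradient $\boldsymbol g(\boldsymbol\gamma)$ has entries $g_i(\boldsymbol\gamma)=h_i(\boldsymbol\gamma,\boldsymbol\Sigma_{\rm opt})$.

### B. The Original Statement

Theorem 1 of [3] states that, for every $\boldsymbol\gamma_0\ge\mathbf 0$, the sequence (1) converges a.s. to $\{\mathbf 0\}\cup\mathbb G$. It further states that the sequence converges to $\mathbf 0$ or to $\boldsymbol\gamma_{\rm opt}$ when $\mathrm{Rank}\{\boldsymbol A\odot\boldsymbol A\}=N$. Some condition on $\boldsymbol\gamma_0$ is necessary, as the following example shows. Take
$$\boldsymbol A=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},\quad \boldsymbol R=\boldsymbol I,\quad \boldsymbol\gamma_{\rm opt}=(0,0,1),\quad \boldsymbol\gamma_0=(1,0,0).$$
Here $\mathrm{Rank}\{\boldsymbol A\odot\boldsymbol A\}=3$ and $\mathbb G=\{\boldsymbol\gamma_{\rm opt}\}$. The last two entries of $\boldsymbol\gamma_k$ remain zero. The first follows the scalar version of (1), with $A=R=1$ and data $\boldsymbol y_k[1]$ of second moment $2$. By Theorem 1 below, it tends to $1$ a.s. Hence, $\boldsymbol\gamma_k\to(1,0,0)\notin\{\mathbf 0\}\cup\mathbb G$.

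The point $(1,0,0)$ is also a zero of the mean field $-\boldsymbol\Gamma^2\boldsymbol g$, contrary to [3, Lemma 2]. The dimension count in the proof of that lemma fails because the linear system [3, Eq. (73)] may have no solution.

## III. Convergence Analysis

We analyze (2) under the following deterministic assumptions:

(A1) The matrix $\boldsymbol R$ is positive definite, and every $\boldsymbol Y_k$ is positive semidefinite.

(A2) The learning rates satisfy $b_k\in[0,1]$, $b_k\to0$ and $\sum_k b_k=\infty$.

(A3) The averaged error, defined by $\boldsymbol E_0=\mathbf 0$ and
$$\boldsymbol E_k=(1-b_k)\boldsymbol E_{k-1}+b_k(\boldsymbol Y_k-\boldsymbol\Sigma_{\rm opt}),\tag{4}$$
tends to $\mathbf 0$.

For the recursion (1), we have $\boldsymbol E_k=\frac1k\sum_{t\le k}\boldsymbol y_t\boldsymbol y_t^{\mathsf T}-\boldsymbol\Sigma_{\rm opt}$. Therefore, by the strong law of large numbers, (A1)–(A3) hold a.s. in the setting of Section II.

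Our first result says that, over any late window of time, $V$ and the reciprocals of the hyperparameters change almost as they would if each $\boldsymbol Y_k$ were equal to $\boldsymbol\Sigma_{\rm opt}$. Let $\tau_{n,k}=\sum_{j=n+1}^k b_j$. For two quantities indexed by $k>n$, we write $X_{n,k}\approx X'_{n,k}$ to mean
$$\lim_{n\to\infty}\ \sup_{k>n}\ \frac{|X_{n,k}-X'_{n,k}|}{1+\tau_{n,k}}=0.$$

**Proposition 1.** *Assume (A1)–(A3), and let $\boldsymbol\gamma_0$ be positive. Then, for each $i$,*
$$V(\boldsymbol\gamma_k)-V(\boldsymbol\gamma_n)\approx-\sum_{j=n+1}^k b_j\|\boldsymbol\Gamma_{j-1}\boldsymbol g(\boldsymbol\gamma_{j-1})\|^2,\tag{5}$$
$$\frac1{\boldsymbol\gamma_k[i]}-\frac1{\boldsymbol\gamma_n[i]}\approx\sum_{j=n+1}^k b_j\,g_i(\boldsymbol\gamma_{j-1}).\tag{6}$$
*This holds with any positive definite matrix in the role of $\boldsymbol\Sigma_{\rm opt}$.*

*Proof:* See Appendix A. ■

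Let $\mathcal S$ be the support of $\boldsymbol\gamma_0$. The main theorem uses the following condition, which holds for every positive $\boldsymbol\gamma_0$:

(C1) Some point of $\mathbb G$ has its support contained in $\mathcal S$.

**Theorem 1.** *Assume (A1)–(A3). If $\boldsymbol\gamma_0$ is positive, or more generally is nonnegative and satisfies (C1), then the sequence (2) converges to $\mathbb G$. If also $\mathrm{Rank}\{\boldsymbol A\odot\boldsymbol A\}=N$, then $\boldsymbol\gamma_k\to\boldsymbol\gamma_{\rm opt}$. In particular, for such $\boldsymbol\gamma_0$, these conclusions hold a.s. for the online M-SBL algorithm (1) in the setting of Section II.*

*Proof:* See Appendix B. ■

We note the following about Theorem 1.

- The idea of the proof is to add to $V$ a small multiple of $\sum_i\boldsymbol p[i]/\boldsymbol\gamma[i]$, with $\boldsymbol p\in\mathbb G$. The cost alone stalls at the spurious boundary equilibria. The sum decreases at a uniform rate everywhere outside a small neighborhood of $\mathbb G$.
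- Nothing is assumed about the matrix $\boldsymbol A$, the sparsity level, or moments beyond the second.
- As in the model of [3], $\boldsymbol R$ is positive definite, and its inverse appears in the definition of (1). We make no claim for singular $\boldsymbol R$, although the noiseless case is mentioned informally in [3].
- When $\mathbb G$ has more than one point, we prove convergence to the set, as stated in [3, Theorem 1], and not to a particular point of it.

To treat the remaining initializations, we introduce one more condition:

(C2) For every $i\in\mathcal S$, we have $\boldsymbol a_i\ne\mathbf 0$ and $\boldsymbol a_i^{\mathsf T}\boldsymbol R^{-1}\boldsymbol A\boldsymbol\Gamma_{\rm opt}=\mathbf 0$.

It says that, after whitening, the active columns are nonzero and orthogonal to the signal.

**Theorem 2.** *Assume (A1)–(A3), and let $\boldsymbol\gamma_0\ge\mathbf 0$. The sequence (2) converges to $\mathbb G$ if and only if (C1) holds, and converges to $\mathbf 0$ if and only if (C2) holds. If neither condition holds, it does not converge to $\{\mathbf 0\}\cup\mathbb G$.*

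*Proof:* See Appendix C. ■

Since the data enter only through (A3), the variants of the algorithm considered in [3] need no separate analysis.

**Corollary 1.** *Let $\boldsymbol R$ be positive definite and $\mathbb E\{\boldsymbol y_k\boldsymbol y_k^{\mathsf T}\}=\boldsymbol\Sigma_{\rm opt}$. Then (A1)–(A3), and hence the conclusions of Theorems 1 and 2 for the initializations specified there, hold a.s. in each of the following cases:*

*(a) The $\boldsymbol y_k$ are stationary and ergodic, and the algorithm is (1) or one of its block versions [3, Eqs. (33), (38)].*

*(b) The $\boldsymbol y_k$ are i.i.d. with finite fourth moments, and $1/k$ in (1) is replaced by $b_k\in[0,1]$ with $\sum_k b_k=\infty$ and $\sum_k b_k^2<\infty$.*

*Proof:* In case (a), the algorithm is (2) with $b_k=1/(k+\kappa)$ for a constant $\kappa\ge0$. The matrix $\boldsymbol Y_k$ is the average of $\boldsymbol y_t\boldsymbol y_t^{\mathsf T}$ over the $k$th of consecutive blocks of equal length. Hence, $\boldsymbol E_k=(k+\kappa)^{-1}\sum_{j\le k}(\boldsymbol Y_j-\boldsymbol\Sigma_{\rm opt})$, which tends to $\mathbf 0$ a.s. by the ergodic theorem [13].

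In case (b), the series $\sum_k b_k(\boldsymbol Y_k-\boldsymbol\Sigma_{\rm opt})$ has independent zero mean terms with summable variances, so it converges a.s. [13]. Choose $n$ such that $b_j<1$ for $j>n$, and let $\omega_k=\prod_{j=n+1}^k(1-b_j)^{-1}$, which increases to infinity. By (4),
$$\omega_k\boldsymbol E_k=\boldsymbol E_n+\sum_{j=n+1}^k\omega_jb_j(\boldsymbol Y_j-\boldsymbol\Sigma_{\rm opt}).$$
Kronecker's lemma [13] states that $\omega_k^{-1}\sum_{j\le k}\omega_jz_j\to0$ whenever $\sum_j z_j$ converges and $\omega_k\uparrow\infty$. Thus, $\boldsymbol E_k\to\mathbf 0$. ■

The fourth moment condition in (b) is not stated in [3], but it is implicit in the mean square bound in the proof of [3, Lemma 1].

## IV. Conclusions

We proved that, for a fixed measurement matrix and a positive definite noise covariance, online M-SBL converges to the set of global minimizers from every positive initialization, whenever the sample covariance converges to the model covariance. We also settled the original claim for initializations with zero entries. The argument covers stationary ergodic measurements processed by (1). It does not cover the Kalman smoothing variants of [3], and extending it to them would be of interest.

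## Appendix A: Proof of Proposition 1

In all the appendices, we take $\boldsymbol R=\boldsymbol I$. This loses no generality: replacing $\boldsymbol A$ by $\boldsymbol R^{-1/2}\boldsymbol A$, and each of $\boldsymbol R$, $\boldsymbol Y_k$, $\boldsymbol\Sigma_{\rm opt}$ by $\boldsymbol R^{-1/2}(\cdot)\boldsymbol R^{-1/2}$, preserves (2), $V$, $\mathbb G$ and all the assumptions.

We begin with a lemma that supplies every bound we need, uniformly over positive $\boldsymbol\gamma$. We use the coordinates $\boldsymbol\theta[i]=\log\boldsymbol\gamma[i]$. Let $\boldsymbol B=[\boldsymbol A\boldsymbol\Gamma^{1/2}\ \ \boldsymbol I]$, so that $\boldsymbol\Sigma=\boldsymbol B\boldsymbol B^{\mathsf T}$, and set
$$\boldsymbol\Pi=\boldsymbol B^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol B=\begin{bmatrix}\boldsymbol\Gamma^{1/2}\boldsymbol A^{\mathsf T}\boldsymbol\Sigma^{-1}\boldsymbol A\boldsymbol\Gamma^{1/2}&\boldsymbol\Gamma^{1/2}\boldsymbol A^{\mathsf T}\boldsymbol\Sigma^{-1}\\ \boldsymbol\Sigma^{-1}\boldsymbol A\boldsymbol\Gamma^{1/2}&\boldsymbol\Sigma^{-1}\end{bmatrix}.\tag{7}$$
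Let $\mathcal P$ be the set of functions of $\boldsymbol\theta$ that are polynomials in the entries of $\boldsymbol\Pi$.

**Lemma 1.** *Every function in $\mathcal P$ is bounded and has bounded partial derivatives on $\mathbb R^N$.*

*Proof:* The matrix $\boldsymbol\Pi$ is an orthogonal projection, so its entries lie in $[-1,1]$. This gives boundedness. Let $\boldsymbol J_i$ be the square matrix of order $N+m$ whose only nonzero entry is a $1$ in position $(i,i)$. Then $\partial\boldsymbol B/\partial\boldsymbol\theta[i]=\frac12\boldsymbol B\boldsymbol J_i$, and so
$$\frac{\partial\boldsymbol\Pi}{\partial\boldsymbol\theta[i]}=\tfrac12(\boldsymbol J_i\boldsymbol\Pi+\boldsymbol\Pi\boldsymbol J_i)-\boldsymbol\Pi\boldsymbol J_i\boldsymbol\Pi.$$
Hence, $\mathcal P$ is closed under differentiation. ■

Call $F(\boldsymbol\gamma,\boldsymbol Y)$ *admissible* if it equals $f(\boldsymbol\gamma)+\mathrm{Tr}\{\boldsymbol M(\boldsymbol\gamma)\boldsymbol Y\}$, where $f$ and the entries of $\boldsymbol M$ are in $\mathcal P$. The blocks of (7) show that both $h_i$ and $\boldsymbol\gamma[i]h_i$ are admissible. In particular, $\partial V/\partial\boldsymbol\theta[i]=\boldsymbol\gamma[i]g_i$ lies in $\mathcal P$, so $V$ has a bounded gradient and a bounded Hessian in $\boldsymbol\theta$.

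We now prove the proposition in three steps. All $O(\cdot)$ and $o(\cdot)$ statements refer to $j\to\infty$.

*Step 1: The steps are small.* Let $\beta_j=b_j(1+\mathrm{Tr}\{\boldsymbol Y_j\})$. We rewrite (4) as
$$b_j(\boldsymbol Y_j-\boldsymbol\Sigma_{\rm opt})=\boldsymbol E_j-\boldsymbol E_{j-1}+b_j\boldsymbol E_{j-1}.\tag{8}$$
Taking traces gives $\beta_j=\mathrm{Tr}\{\boldsymbol E_j-\boldsymbol E_{j-1}\}+O(b_j)$. Thus, $\beta_j\to0$, and $\sum_{j=n+1}^k\beta_j\le C(1+\tau_{n,k})$ for a constant $C$. Consequently,
$$\sum_{j=n+1}^k o(\beta_j)\approx0.\tag{9}$$

*Step 2: One-step expansions.* Since $\boldsymbol Y_j$ is positive semidefinite, Lemma 1 gives $b_jF(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)=O(\beta_j)$ for each admissible $F$. By (2), we have $\boldsymbol\gamma_j[i]=\boldsymbol\gamma_{j-1}[i](1-u_{ij})$, where
$$u_{ij}=b_j\boldsymbol\gamma_{j-1}[i]\,h_i(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)=O(\beta_j).$$
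Therefore, $\boldsymbol\theta_j[i]-\boldsymbol\theta_{j-1}[i]=-u_{ij}+O(\beta_j^2)$. Define the admissible function $F_0(\boldsymbol\gamma,\boldsymbol Y)=-\sum_i\boldsymbol\gamma[i]^2g_i(\boldsymbol\gamma)h_i(\boldsymbol\gamma,\boldsymbol Y)$. Taylor's theorem in $\boldsymbol\theta$ yields
$$V(\boldsymbol\gamma_j)-V(\boldsymbol\gamma_{j-1})=b_jF_0(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)+O(\beta_j^2).\tag{10}$$
Also, by direct calculation,
$$\frac1{\boldsymbol\gamma_j[i]}-\frac1{\boldsymbol\gamma_{j-1}[i]}=\frac{b_jh_i(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)}{1-u_{ij}}=b_jh_i(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)+O(\beta_j^2).\tag{11}$$

*Step 3: Summation by parts.* Let $F$ be admissible, and put $\boldsymbol M_j=\boldsymbol M(\boldsymbol\gamma_j)$. By Lemma 1, $\boldsymbol M_j$ is bounded and $\boldsymbol M_j-\boldsymbol M_{j-1}=O(\beta_j)$. Using (8),
$$\begin{aligned}b_j\big[F(\boldsymbol\gamma_{j-1},\boldsymbol Y_j)-F(\boldsymbol\gamma_{j-1},\boldsymbol\Sigma_{\rm opt})\big]&=\mathrm{Tr}\{\boldsymbol M_j\boldsymbol E_j-\boldsymbol M_{j-1}\boldsymbol E_{j-1}\}\\&\quad+\mathrm{Tr}\{(\boldsymbol M_{j-1}-\boldsymbol M_j)\boldsymbol E_j+b_j\boldsymbol M_{j-1}\boldsymbol E_{j-1}\}.\end{aligned}$$
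Since $\boldsymbol E_j\to\mathbf 0$, the second trace is $o(\beta_j)$. The first trace telescopes to a quantity that is $\approx0$. Hence, when we sum (10) and (11) over $n<j\le k$, we may replace $\boldsymbol Y_j$ by $\boldsymbol\Sigma_{\rm opt}$, and (9) absorbs the remainders. This gives (5) and (6). The particular form of $\boldsymbol\Sigma_{\rm opt}$ was never used. ■

## Appendix B: Proof of Theorem 1

We need one lemma about the discrepancy
$$D(\boldsymbol\gamma)=\|\boldsymbol I-\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_{\rm opt}\boldsymbol\Sigma^{-1/2}\|_F^2.$$

**Lemma 2.** *(a) For all $\boldsymbol\gamma\ge\mathbf 0$ and $\boldsymbol p\in\mathbb G$, we have $(\boldsymbol\gamma-\boldsymbol p)^{\mathsf T}\boldsymbol g(\boldsymbol\gamma)=D(\boldsymbol\gamma)$.*

*(b) Suppose that $\boldsymbol A$ has no zero column. If $V$ or $D$ tends to zero along a sequence in $\mathbb R_+^N$, then the sequence is bounded and its limit points lie in $\mathbb G$. In particular, $\mathbb G$ is bounded.*

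*Proof:* Since $\sum_i(\boldsymbol\gamma[i]-\boldsymbol p[i])\boldsymbol a_i\boldsymbol a_i^{\mathsf T}=\boldsymbol\Sigma-\boldsymbol\Sigma_{\rm opt}$, the left side in (a) equals
$$\mathrm{Tr}\{\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma-\boldsymbol\Sigma_{\rm opt})\boldsymbol\Sigma^{-1}(\boldsymbol\Sigma-\boldsymbol\Sigma_{\rm opt})\}=D(\boldsymbol\gamma).$$
For (b), let $\mu_1,\dots,\mu_m>0$ be the eigenvalues of $\boldsymbol\Sigma_{\rm opt}^{1/2}\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_{\rm opt}^{1/2}$. Then $V=\sum_l(\mu_l-1-\log\mu_l)$ and $D=\sum_l(\mu_l-1)^2$. If either tends to zero, then every $\mu_l\to1$, so $\boldsymbol\Sigma\to\boldsymbol\Sigma_{\rm opt}$. The sequence is bounded because $\mathrm{Tr}\{\boldsymbol\Sigma\}=m+\sum_i\boldsymbol\gamma[i]\|\boldsymbol a_i\|^2$, and its limit points lie in $\mathbb G$ by continuity. ■

*Proof of Theorem 1:* By (C1), we may delete the columns outside $\mathcal S$ and let a point of $\mathbb G$ supported in $\mathcal S$ serve as $\boldsymbol\gamma_{\rm opt}$. We may also delete zero columns, since their hyperparameters are constant, affect no other entry, and are unconstrained in $\mathbb G$. If no column remains, then $\boldsymbol\gamma_k=\boldsymbol\gamma_0\in\mathbb G$. So we assume that $\boldsymbol\gamma_0$ is positive and that $\boldsymbol A$ has no zero column. By Lemma 2(b), it suffices to prove that $V(\boldsymbol\gamma_k)\to0$.

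*Step 1: The Lyapunov function.* Fix $\eta>0$. Choose $\lambda\in(0,\eta]$ so small that, for $\boldsymbol\gamma\ge\mathbf 0$,
$$D(\boldsymbol\gamma)\le N\lambda\ \Longrightarrow\ V(\boldsymbol\gamma)\le\eta\ \text{ and }\ \boldsymbol p\le2\boldsymbol\gamma\text{ for some }\boldsymbol p\in\mathbb G.\tag{12}$$
If this were impossible, there would be a sequence of points violating the conclusion along which $D\to0$. By Lemma 2(b), a subsequence would converge to some $\boldsymbol p\in\mathbb G$, and its late terms would satisfy the conclusion, a contradiction.

For $\boldsymbol p\in\mathbb G$ and positive $\boldsymbol\gamma$, define
$$W_{\boldsymbol p}(\boldsymbol\gamma)=V(\boldsymbol\gamma)+\lambda\sum_{i=1}^N\frac{\boldsymbol p[i]}{\boldsymbol\gamma[i]}\ \ge\ V(\boldsymbol\gamma)\ \ge\ 0.$$
Call an index $n$ *good* if $D(\boldsymbol\gamma_n)\le N\lambda$. By (12), for each good $n$, there is a $\boldsymbol p\in\mathbb G$ with
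$$W_{\boldsymbol p}(\boldsymbol\gamma_n)\le(2N+1)\eta.\tag{13}$$

*Step 2: Its rate of change.* Put $s_i=\boldsymbol\gamma[i]g_i(\boldsymbol\gamma)$ and $c=N\lambda^2/4$. Lemma 2(a) and the inequality $\lambda s-s^2\le\lambda^2/4$ give
$$-\|\boldsymbol\Gamma\boldsymbol g\|^2+\lambda\boldsymbol p^{\mathsf T}\boldsymbol g=\sum_{i=1}^N(\lambda s_i-s_i^2)-\lambda D\le c-\lambda D.$$
Hence, by Proposition 1, for all large $n$ and all $k>n$,
$$W_{\boldsymbol p}(\boldsymbol\gamma_k)-W_{\boldsymbol p}(\boldsymbol\gamma_n)\le\sum_{j=n+1}^k b_j\big(c-\lambda D(\boldsymbol\gamma_{j-1})\big)+\epsilon_n(1+\tau_{n,k}),$$
where $\epsilon_n\to0$. As $\mathbb G$ is bounded, $\epsilon_n$ can be chosen independently of $\boldsymbol p$.

The factor $c-\lambda D(\boldsymbol\gamma_{j-1})$ is always at most $c$, and it is at most $-3c$ when $j-1$ is not good. Choose a large $n_0$ such that $\epsilon_n\le c$ and $\epsilon_n+4c\,b_{n+1}\le\eta$ for all $n\ge n_0$. If $k>n\ge n_0$ and no index strictly between $n$ and $k$ is good, we obtain
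$$W_{\boldsymbol p}(\boldsymbol\gamma_k)\le W_{\boldsymbol p}(\boldsymbol\gamma_n)+\eta-2c\,\tau_{n,k}\qquad\text{for all }\boldsymbol p\in\mathbb G.\tag{14}$$

*Step 3: Conclusion.* Some index larger than $n_0$ is good. Otherwise, (14) with $n=n_0$ and $k\to\infty$ would make $W_{\boldsymbol p}$ negative. For any $k$ beyond that index, let $n$ be the last good index before $k$, and take $\boldsymbol p$ from (13). Then (14) gives
$$V(\boldsymbol\gamma_k)\le W_{\boldsymbol p}(\boldsymbol\gamma_k)\le(2N+2)\eta.$$
Since $\eta$ was arbitrary, $V(\boldsymbol\gamma_k)\to0$.

Finally, $\mathrm{vec}\{\boldsymbol A\boldsymbol\Gamma\boldsymbol A^{\mathsf T}\}=(\boldsymbol A\odot\boldsymbol A)\boldsymbol\gamma$, so the rank condition implies $\mathbb G=\{\boldsymbol\gamma_{\rm opt}\}$. ■

## Appendix C: Proof of Theorem 2

*Convergence to $\mathbb G$.* Condition (C1) is sufficient by Theorem 1. Conversely, suppose that some subsequence of $\boldsymbol\gamma_k$ converges to $\mathbb G$. Along it, $\boldsymbol\Sigma(\boldsymbol\gamma_k)\to\boldsymbol\Sigma_{\rm opt}$. Taking traces bounds the entries belonging to nonzero columns, and the other entries are constant. Any limit point of this subsequence lies in $\mathbb G$ and is supported in $\mathcal S$, so (C1) holds.

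*Convergence to $\mathbf 0$.* Suppose that $\boldsymbol\gamma_k\to\mathbf 0$, and let $i\in\mathcal S$. Then $\boldsymbol a_i\ne\mathbf 0$, since otherwise $\boldsymbol\gamma_k[i]$ would be a positive constant. Moreover,
$$g_i(\boldsymbol\gamma_k)\to g_i(\mathbf 0)=-\|\boldsymbol\Gamma_{\rm opt}^{1/2}\boldsymbol A^{\mathsf T}\boldsymbol a_i\|^2.$$
If this limit were negative, then (6), applied to the columns in $\mathcal S$, would give $1/\boldsymbol\gamma_k[i]\to-\infty$, which is impossible. Thus, (C2) holds.

Conversely, assume (C2). The case of empty $\mathcal S$ is trivial. Otherwise, let $\boldsymbol Q$ be the orthogonal projection onto the span of $\{\boldsymbol a_i:i\in\mathcal S\}$. This span is invariant under $\boldsymbol\Sigma(\boldsymbol\gamma_k)$, and hence under its inverse. Therefore, the iterates are unchanged when $\boldsymbol Y_k$ is replaced by $\boldsymbol Y_k'=\boldsymbol Q\boldsymbol Y_k\boldsymbol Q+\boldsymbol I-\boldsymbol Q$. By (C2), we have $\boldsymbol Q\boldsymbol\Sigma_{\rm opt}\boldsymbol Q=\boldsymbol Q$, and so
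$$\boldsymbol Y'_k-\boldsymbol I=\boldsymbol Q(\boldsymbol Y_k-\boldsymbol\Sigma_{\rm opt})\boldsymbol Q.$$
The new data thus satisfy (A1) and (A3) with $\boldsymbol\gamma_{\rm opt}=\mathbf 0$. We apply Theorem 1 to the columns in $\mathcal S$. These columns are nonzero, so the set of minimizers is $\{\mathbf 0\}$, and $\boldsymbol\gamma_k\to\mathbf 0$.

*The remaining case.* If (C1) fails, then no subsequence converges to $\mathbb G$, by the first part. Convergence to $\{\mathbf 0\}\cup\mathbb G$ would then force $\boldsymbol\gamma_k\to\mathbf 0$, and hence (C2). ■

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] D. P. Wipf and B. D. Rao, "An empirical Bayesian strategy for solving the simultaneous sparse approximation problem," *IEEE Trans. Signal Process.*, vol. 55, no. 7, pp. 3704–3716, 2007.

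[3] G. Joseph and C. R. Murthy, "A noniterative online Bayesian algorithm for the recovery of temporally correlated sparse vectors," *IEEE Trans. Signal Process.*, vol. 65, no. 20, pp. 5510–5525, 2017. Statement and equation numbers refer to the accepted manuscript, DOI 10.1109/TSP.2017.2725220.

[4] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[5] B. Delyon, "General results on the convergence of stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 41, no. 9, pp. 1245–1255, 1996.

[6] O. Cappé and E. Moulines, "On-line expectation-maximization algorithm for latent data models," *J. R. Stat. Soc. Ser. B*, vol. 71, no. 3, pp. 593–613, 2009.

[7] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888, 2026.

[8] D. Busbib and A. Wiesel, "The optimization landscape of Carathéodory decomposition of Toeplitz covariances," arXiv:2511.01605.

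[9] Z. Zhou, P. Mertikopoulos, N. Bambos, S. Boyd, and P. Glynn, "On the convergence of mirror descent beyond stochastic convex programming," *SIAM J. Optim.*, vol. 30, no. 1, pp. 687–716, 2020.

[10] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 477–501, 2004.

[11] S. R. Kulkarni and C. S. Horn, "An alternative proof for convergence of stochastic approximation algorithms," *IEEE Trans. Autom. Control*, vol. 41, no. 3, pp. 419–424, 1996.

[12] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," *Math. Control Signals Syst.*, vol. 10, no. 1, pp. 41–60, 1997.

[13] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
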